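# INTERPOLATION BY CONE FUNCTIONS OF TWO VARIABLES

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

We ask how much of the following classical alternative survives for vector-valued functions.

**THEOREM 1:** Let $X\subset R^n$ be finite and let $b:X\to R$. Exactly one of the following holds:

(1) Some convex function on $R^n$ agrees with $b$ on $X$.

(2) Some $x\in X$ is a convex combination $\sum\theta_ix_i$ of points of $X$ with $b(x)>\sum\theta_ib(x_i)$.

Eisenberg [5] studied $C$-functions, the maps that are convex with respect to a cone $C\subset R^m$, and extended to them the feasibility theorem of Fan, Glicksberg and Hoffman [6]. He observed that for a finite (polyhedral) cone a $C$-function amounts to finitely many convex functions. This reduction is effective when the function is given and a point is sought. When the function is sought, the linear identities among these convex functions matter. The smallest example is the identity $f_1+f_3=f_2+f_4$.

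Let $I(C,X)$ be the set of restrictions to $X$ of the $C$-functions on $R^n$. Our result is a complete dichotomy for finite cones.

**THEOREM 2:** Let $C\subset R^m$ be a finite cone containing no line.

(a) If $n=1$, or if $C$ is simplicial, then $I(C,X)$ is polyhedral for every finite $X\subset R^n$.

(b) If $C$ is not simplicial, then for each $d$ there is one finite set $X\subset R^2$ with the following property. For every nonempty compact convex $Z\subset R^d$ there is an injective affine map $b:R^d\to(R^m)^X$ with
$$Z=b^{-1}\big(I(C,X)\big)=b^{-1}\big(\overline{I(C,X)}\big).$$

(c) If $C$ is rational and not simplicial, there is one finite set $X\subset Q^2$ such that no algorithm decides which rational data on $X$ belong to $I(C,X)$.

Parts (b) and (c) pass to every $n\ge2$ by placing $X$ in a plane, and by (a) two variables is the exact threshold. In particular, one cannot decide whether prescribed values on a fixed finite planar set are taken by four convex functions with $f_1+f_3=f_2+f_4$.

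Exact finite interpolation conditions are known for smooth convex functions [10], for one convex function that is smooth relative to another [4], and for several further classes [9]. They are the basis of exact worst-case analysis in optimization. We shall see that no semialgebraic conditions exist for *two* functions smooth relative to a common third. Three-monotone interpolation is known to be nonlocal, but it remains a semidefinite problem [3]. The special role of simplicial cones is familiar from the vector Hahn–Banach theorem [2] and from tensor products of cones [1]. A convex set having all convex subsets of a ball, in a given dimension, as sections was constructed by Grząślewicz [7].

The difficulty in the plane is lack of room: two crossing segments on which a convex function is affine force it to be affine on an open set. Section III gives rules for assembling $C$-functions despite this. Section IV shows that finitely many values can force an exact curved lower bound. Section V uses that bound to test a polynomial at all points with nonnegative integer coordinates. Cones that are not finite are not treated.

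## II. BASIC DEFINITIONS

A map $F$ on a convex set is a *$C$-function* if
$$F(\theta x+(1-\theta)x')-\theta F(x)-(1-\theta)F(x')\in C\qquad(0\le\theta\le1).$$
Put $P=-C$. The condition says that $lF$ is convex for every linear form $l$ that is nonnegative on $P$. A cone is *simplicial* if it has linearly independent generators. Points of $X$ are called *nodes*. A *polygon* is compact and convex, and may be a segment. When $C$ is rational, all nodes, forms and constants below are taken rational. Each is given by rational formulas, or chosen subject to rational linear equations and open conditions.

The following reduction is due to Aubrun, Lami and Palazuelos [1, Proposition S5]. We recall the argument because it preserves rationality.

**LEMMA 1:** Let $P$ be a finite nonsimplicial cone containing no line. There are a cone $P'\subset R^3$ over a polygon with at least four sides, and linear maps $\iota,\pi$, with $\iota P'\subset P$, $\pi P\subset P'$ and $\pi\iota=\mathrm{id}$.

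**PROOF:** We may assume that $P$ has interior. Let $l=0$ define a facet, with $l\ge0$ on $P$. Take $g$ in the relative interior of the facet and $u$ with $l(u)=1$. For large $K$, the map $x\mapsto x+l(x)(Kg-u)$ retracts $P$ onto the facet. By transposition, the dual of a facet of the dual cone is also a retract. In dimension at least four, $P$ or its dual has a nonsimplicial facet, because a simple and simplicial polytope of dimension at least three is a simplex. Now iterate. Q.E.D.

Data $b$ are interpolable for $P'$ exactly when $\iota b$ are interpolable for $P$, and the same holds for limits of interpolable data. In Sections III–V, therefore, $P\subset R^3$ has $N\ge4$ facets. They are given in cyclic order by forms $l_i\ge0$, $i\in Z/N$, and we call the indices *colors*. Any three consecutive forms are a basis. Since diagonals of the dual polygon cross, for $k\ne1,2,3$ we have, up to a positive factor,
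$$l_k=\alpha_kl_1+\beta_kl_3-l_2,\qquad\alpha_k,\beta_k>0.\tag{3}$$

A *pencil* is a pair $(w,s)$ of affine functions on the plane with a single common zero, the *apex*. Its *ruling* with parameter $\tau$ is the ray $s=\tau w$, $w\ge0$, and its *axis* is the ruling $\tau=0$. Its *function* $s^2/w$ is convex for $w>0$ and affine on each ruling. On the rulings $|\tau|\le K$ it equals $\max_{|\tau|\le K}(2\tau s-\tau^2w)$, which we use as its convex extension to the plane. Replacing $(w,s)$ by $(\alpha^2w,\alpha(s-\tau_0w))$ changes the function only by an affine term.

We shall also use the theorem of Davis, Putnam, Robinson and Matiyasevich (see [8]).

**THEOREM 3:** Every recursively enumerable set of integer vectors has the form $\{a: q(a,y)=0\text{ for some vector }y\text{ of nonnegative integers}\}$, where $q$ is an integer polynomial.

## III. ASSEMBLING CONE FUNCTIONS

**DEFINITION:** A finite family of polygons is *separated* if there are affine functions $a_T$ such that, for distinct members $S,T$, we have $a_T\ge a_S$ on $T$ with equality only on $S\cap T$.

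If a line $n=0$ strictly separates two separated families, their union is separated: add $\pm Kn$ with $K$ large. Thin triangles with a common vertex, lying in disjoint sectors of an acute angle, are also separated: use the partial sums of forms that vanish on the successive dividing rays.

**LEMMA 2:** Consider a separated family.

(a) For each $x$ outside its union, there is a convex function on the plane that is affine on each member and strongly convex near $x$.

(b) Let functions $g_T$ be convex near the convex hull of the union. Suppose that any two members are disjoint, or share just one point, at which their functions agree. Then for large $M$ the function $\max_S(g_S+Ma_S)$ equals $g_T+Ma_T$ on $T$, and also near each point of $T$ that lies in no other member.

**PROOF:** (a) Put $a=\max a_T$ and choose $S$ with $a(x)=a_S(x)$. Let $n$ be affine, positive at $x$ and negative on $S$. For small $\delta>0$, compactness gives $a_S+\delta n<a$ on the union. Take $\max(a,\ a_S+\delta n+\delta'|\cdot|^2)$ with $\delta'>0$ smaller still.

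(b) On $T$, the function $a_T-a_S$ is bounded below either by a positive constant or by a positive multiple of the distance to the shared point. The function $g_T-g_S$ is Lipschitz. Q.E.D.

**LEMMA 3:** Let $\Omega$ be open and convex. Suppose we are given:

- finitely many disjoint polygons $Z$, called *cores*, with a $C$-function $F_Z$ near each;
- for each color $i$, a compact set $A_i$, possibly empty, and a locally convex function $f_i$ near it, with $l_iF_Z=f_i$ near $Z\cap A_i$;
- finitely many vectors $c_k\in P$ and separated families $\mathcal T_k$.

Assume that no point outside the cores lies in three of the $A_i$. Assume also:

(4) For each $i$ and each $x\in\overline\Omega$ outside $A_i$ and the cores, there is a $k$ with $l_i(c_k)>0$ and $x\notin\bigcup\mathcal T_k$.

Then there is a $C$-function $F=F_0+\sum\Phi_kc_k$ on $\Omega$ such that $F_0=F_Z$ near each core, $l_iF_0=f_i$ near $A_i$, and $\Phi_k$ is convex and is affine on each member of $\mathcal T_k$.

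**PROOF:** For distinct colors $i,j$ there are $e,e'\in P$ with $l_i(e)=l_j(e')=1$ and $l_j(e)=l_i(e')=0$. Near a point of $A_i\cap A_j$ outside the cores, use the $C$-function $f_ie+f_je'$. Near a point lying in $A_i$ only, use $f_ie$. Near a core, use only $F_Z$. Join these local functions by smooth nonnegative cutoffs with small compact supports, whose sum is $1$ near the cores and the $A_i$. This gives $F_0$ with the stated equalities.

A smooth nonnegative cutoff times a Lipschitz convex function has distributional Hessian bounded below. Hence so does $l_iF_0$. Moreover $l_iF_0$ is locally convex off a compact set that misses $A_i$ and the cores. By (4) and Lemma 2(a), large multiples of finitely many terms $\Phi c_k$ make it convex on $\Omega$. Such terms do no harm to any other color. Q.E.D.

**NOTE:** The $\Phi_k$ depend only on the neighborhoods used and on bounds for the local functions and their Lipschitz constants. They are piecewise quadratic, with rational coefficients in the rational case. At finitely many chosen points we can make $F_0$ equal to a single local function, or to $0$ if the point is outside all the given sets. We always do this at nodes.

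The next lemma lets three convex functions with unrelated rulings meet along a segment. Such a segment will be called a *joint*.

**LEMMA 4:** Let $J$ be a segment of the line $n=0$. Near $J$, let $g_1,g_2,g_3$ be convex $C^2$ functions, defined for $n\le0$, for all $n$, and for $n\ge0$, respectively. Suppose that their second derivatives along the line are positive and that, for some color $*\ne1,2,3$, we have on the line
$$g_2=\alpha_*g_1+\beta_*g_3,\qquad g_2''<\alpha_kg_1''+\beta_kg_3''\quad(k\ne1,2,3,*).$$
Then near $J$ there is a $C$-function $F$ such that $l_iF$ extends $g_i$ for $i=1,2,3$, and $l_*F=0$ on $J$.

**PROOF:** Extend $g_1$ by $(g_2-\beta_*g_3)/\alpha_*+K(|n|+n^2)$, and extend $g_3$ by $(g_2-\alpha_*g_1)/\beta_*+K(|n|+n^2)$. These three functions determine $F$. Then $l_*F$ is a convex function of $n$ that vanishes at $n=0$.

For $k\ne2,*$, the function $l_kF$ has positive tangential second derivative. On each side it is either one of the given convex functions or contains a positive multiple of $K(|n|+n^2)$, and the latter occurs on at least one side. For large $K$ it is therefore convex on both sides, and its normal derivative jumps upward. Q.E.D.

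## IV. FORCING A CURVED LOWER BOUND

**THEOREM 4:** Let $i$ be a color and $(w,s)$ a pencil with apex $q$. Let $\Delta$ be a triangle with vertex $q$ and otherwise contained in $\{w>0\}$. Let $U$ be a square centered at $q$, and let $\Omega\supset\Delta\cup U$ be bounded, open and convex. There are a $C$-function $F$ on $\Omega$ and finitely many nodes in $U$ such that:

(a) $l_iF=s^2/w$ near every point of $\Delta\setminus\{q\}$;

(b) every $C$-function $G$ on an open convex set containing $\Delta\cup U$, which agrees with $F$ at the nodes, satisfies $l_iG\ge s^2/w$ on $\Delta\setminus U$.

We number the colors so that $i=2$. The proof needs a normalization and a finite configuration of pencils.

**LEMMA 5:** After rescaling $l_1$ and $l_3$, there are a color $*$ and distinct positive numbers $\lambda,\mu$ with $\lambda+\mu=1$ such that $l_*=\lambda l_1+\mu l_3-l_2$, and such that
$$\alpha_k\xi^2+\beta_k\zeta^2-(\lambda\xi+\mu\zeta)^2$$
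is positive definite for every $k\ne1,2,3,*$.

**PROOF:** Consider the polygon of points $(u,v)\ge0$ with $u/\alpha_k+v/\beta_k\le1$ for all $k$. Choose a point $(\lambda\alpha_*,\mu\beta_*)$ in the relative interior of an edge not on the coordinate axes, with $\lambda\ne\mu$. Multiply $l_1$ by $\alpha_*/\lambda$ and $l_3$ by $\beta_*/\mu$. The new coefficients satisfy $\lambda^2/\alpha_k+\mu^2/\beta_k<1$ for $k\ne*$, and Cauchy's inequality applies. Q.E.D.

**DEFINITION:** A *dart* consists of two lines and the following pencils:

- $(w,\xi)$ and $(w,\xi')$ of color 1, and $(w,\zeta)$ and $(w,\zeta')$ of color 3;
- two *inputs* of color 2, namely $(w,\lambda\xi+\mu\zeta)$ and $(w,\lambda\xi'+\mu\zeta')$;
- two *outputs* $(\tilde w,r)$ and $(\tilde w,r')$ of color 2.

On both lines $\tilde w=w$. On the first line $\xi=\zeta'=r$, and the axes of $\xi,\zeta'$ arrive at it from opposite sides. On the second line $\xi'=\zeta=r'$, and the axes of $\xi',\zeta$ arrive from opposite sides. The two points of arrival are the *joints*. The axes of $\xi,\zeta$ must cross strictly between their apexes and their joints, and so must those of $\xi',\zeta'$. These crossings are the *forks*.

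Thus each input splits in two at a fork, and the four parts are paired differently at the joints.

**LEMMA 6:** There are a number $\alpha>1$, with $2\alpha$ an odd integer, and four *modules* $0,1,2,3$, each consisting of two darts, with the following properties.

(i) In each module, the outputs of the first dart are the inputs of the second. The second has $\tilde w=w$, and its outputs $(w,T),(w,T')$ have a common apex $p$. Its two input forms take the same value $v>0$ at $p$. With $n=0$, $n'=0$ its lines and $n(p)=n'(p)=1$, its other forms are
$$\xi=T+An,\quad\zeta'=T+B'n,\quad\zeta=T'+Bn',\quad\xi'=T'+A'n'.\tag{5}$$
Here $AB'>0$, $A'B>0$, and all four constants exceed $2v$ in modulus.

(ii) For $k=0,1,2$, the outputs of module $k$, rescaled to $(w/\alpha^2,T/\alpha)$ and $(w/\alpha^2,T'/\alpha)$, are the inputs of module $k+1\bmod3$. Module 3 has the same inputs as module 0, and its two outputs coincide.

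(iii) End every axis at its last fork or joint, except the output of module 3, which remains a ray. On each axis of color 2 the joints precede the forks. Axes of colors 1 and 3 meet only at the forks and joints of their darts. The axes of each color can be divided, by successive strictly separating lines, into single axes and pairs $T,T'$. The lines used against the ray are not parallel to it.

**PROOF:** We use linear forms in homogeneous coordinates $(x,y,z)$ and, to begin with, describe positions in the chart $z=1$.

*The first dart.* Take $w=x$, and let both lines be $y=0$. For small $\kappa>0$ and large $u$ put $\xi_0=x-z$, $\zeta_0=\kappa(2z-x)$, and
$$\xi=\xi_0+\mu uy,\quad\zeta=\zeta_0-\lambda uy,\quad\zeta'=\xi_0-\lambda uy,\quad\xi'=\zeta_0+\mu uy.$$
The input forms are $s(x,z)=\lambda\xi_0+\mu\zeta_0$ and $s'(x,z)=\mu\xi_0+\lambda\zeta_0$. Their axes are distinct vertical lines $x=x_1$ and $x=x_2$, with $x_1,x_2\in(0,1)$. Their $z$-coefficients are $-m$ and $-m'$, with $m,m'>0$.

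The axes of $\xi,\zeta$ start on $x=0$ above the origin, and those of $\zeta',\xi'$ start below it. The forks have abscissas $x_1,x_2$, and the joints are $(1,0)$ and $(2,0)$. As $u\to\infty$, these four segments approach $[0,2]\times\{0\}$.

*The second dart.* Temporarily let its form $w$ be $y$. Put $v=\kappa/(1+\kappa)$, $x_p=1+v$, $p=(x_p,0)$ and $g=x-x_pz$. Then $\xi_0=vz+g$ and $\zeta_0=vz-\kappa g$. Set
$$T=s(c\varepsilon y,cg),\quad T'=s'(c\varepsilon y,cg),\quad n=z+\sigma g-y,\quad n'=z+\sigma'g-\frac y{1+\delta},$$
and define the other forms by (5). We need the input forms $r,r'$ to equal $\xi_0,\zeta_0$ on $y=0$. This means
$$\begin{aligned}\lambda A+\mu B&=v,&\lambda A\sigma+\mu B\sigma'&=1+c(\lambda m+\mu m'),\\ \mu B'+\lambda A'&=v,&\mu B'\sigma+\lambda A'\sigma'&=-\kappa+c(\mu m+\lambda m').\end{aligned}$$
For $\sigma\ne\sigma'$ there is a unique solution. As $c\to\infty$ all four constants become large in modulus, with $A,B'$ of one sign and $B,A'$ of the other. On $y=0$,
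$$\frac\xi A,\ \frac\zeta B\to z+\big(\sigma-\theta(\sigma-\sigma')\big)g,\qquad\frac{\zeta'}{B'},\ \frac{\xi'}{A'}\to z+\big(\sigma-\theta'(\sigma-\sigma')\big)g,$$
where $\theta=\lambda m/(\lambda m+\mu m')$ and $\theta'=\mu m/(\mu m+\lambda m')$. Since $\lambda\ne\mu$, we have $\theta\ne\theta'$. We can therefore choose $\sigma\neq\sigma'$ so that the two limits vanish at $x=-1$ and $x=3$, respectively. Fix $c$ large. The apexes of $\xi,\zeta$ are now near $(-1,0)$, and those of $\zeta',\xi'$ are near $(3,0)$.

First let $\varepsilon=0$. The joints are $(x_p,1)$ and $(x_p,1+\delta)$. At these points $r$ has the values $\mu B\delta/(1+\delta)$ and $-\lambda A\delta$, while $r'$ has the values $\lambda A'\delta/(1+\delta)$ and $-\mu B'\delta$. All four are positive if $\delta$ has the sign of $B$. Since $r<0$ at the left apexes and $r'<0$ at the right ones, both forks exist. For small $\delta$ they are near $(x_p,1)$, one on each side of $x=x_p$. The condition on opposite sides follows from (5), because $T$ and $T'$ change sign across $x=x_p$.

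Call the axes of $r,r'$ the *rails*. They run from $(1,0)$ and $(2,0)$ to these forks and lie in $x\ge1$. Fix $\delta$, then $u$ large, and then $\varepsilon>0$ small. The axes of $T,T'$ now lean slightly to the right, with distinct slopes, and still pass between the rails.

Consider the four axes of color 1, or of color 3. Take first the one with the higher joint in the second dart, then the other one of that dart, then the one ending at $(2,0)$. The line of each has all the remaining axes strictly on one side. This gives the required division within a module. Colors 1 and 3 meet only at forks and joints.

Now apply to all forms of the second dart the linear substitution that fixes $r,r'$ and sends $y$ to $\hat y=y+\omega x$, where $\omega>0$ is small. It changes each form by $O(\omega)x$; write $\hat g$ for the image of $g$. Use $\hat y/\omega$ as the form $w$ of the second dart. It equals $x$ on $y=0$, so the two darts fit together, and (i) holds.

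This is module 0. For module 3, repeat the construction with $T=T'=-cg$, which amounts to using $m=m'=1$ and $\varepsilon=0$ in the second dart. Then reflect by $y\mapsto-y-5z$. The inputs are unchanged.

*Closing the ring.* Put $\alpha=1/(\omega c\varepsilon)$ and choose $\omega$ so that $2\alpha$ is a large odd integer. Define
$$\tilde x=\frac{c\varepsilon\hat y}\alpha=\frac{\hat y}{\omega\alpha^2},\qquad\tilde z=\frac{c\hat g}\alpha=\beta x+\rho z.$$
Here $\beta$ and $-\rho$ are positive and of order $\omega$. We have $T=\alpha s(\tilde x,\tilde z)$ and $T'=\alpha s'(\tilde x,\tilde z)$. Define a basis of forms by
$$e_0=x,\qquad e_1=\tilde x,\qquad z=\frac\beta{1-\rho^3}(e_2+\rho e_1+\rho^2e_0).$$
The cyclic substitution $\Pi:e_0\to e_1\to e_2\to e_0$ sends $x$ to $\tilde x$ and $z$ to $\tilde z$. Let modules 1 and 2 be the images of module 0 under $\Pi$ and $\Pi^2$. Then (ii) holds.

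The final plane is $e_0+e_1+e_2=1$. On bounded parts of $z=1$ we have $e_0=O(1)$ and $e_1=O(\omega)$, while $e_2$ is positive and of order $1/\omega$. The change of chart therefore preserves the incidences and separations found so far, and it preserves (i) after renormalizing $n,n'$. It places modules 0 and 3 near one vertex of the coordinate triangle, and modules 1 and 2 near the other two.

The segments from $p$ to the first forks of module 1 enter $e_1>0$, so they pass through the last joints of module 0. Since $e_2(p)>0$, they appear in the chart of module 1 as vertical half-lines coming from above. This proves (iii), except for the division of color 2.

Let *group* $k$ consist of the rails and the output axes of module $k$. Fix $x_*$ with $x_1,x_2<x_*<1$; we may suppose that $\varepsilon$ was chosen small compared with these gaps. Put
$$\psi=\varepsilon\hat y-x_*\hat g-x_*(x_p-x_*)z.$$
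In the chart of modules 0 and 3, $\psi=\varepsilon y-x_*(x-x_*)+o(1)$. In the chart of module 1, $c\psi/\alpha=\tilde x-x_*+o(1)$. At module 2, in the final plane, $c\psi/\alpha=1+o(1)$. Checking endpoints, we find $\psi<0$ on groups 0 and 3 and $\psi>0$ on groups 1 and 2. Likewise $\Pi\psi$ separates group 1 from group 2, and $\hat y+3z$ separates group 0 from group 3.

These statements include the infinite ray. It points directly away from the input apex $x=z=0$ of module 0, where $\psi$ and $\hat y+3z$ are positive, so both forms decrease strictly along it. Finally, within each group we cut off the left rail and then the right rail. Q.E.D.

**PROOF OF THEOREM 4:** We thicken the configuration, build a $C$-function on it, and then propagate inequalities around the ring.

*Thickening.* Let $\eta>0$ be small. In each first dart use the rulings with $-\eta/2\le\tau\le(\alpha+1)\eta$. Replace each second dart by copies indexed by $j=-1,\dots,2\alpha$. In copy $j$, replace every form $f$ by
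$$f-\frac{j\eta}{2v}f(p)\,w,$$
and use the rulings $0\le\tau\le\eta$. The outputs are unchanged, and parameter $\tau$ of copy $j$ corresponds to parameter $\tau+j\eta/2$ of the original inputs.

The rulings of colors 1 and 3, taken from the apex to the appropriate line, sweep out triangles. Their bases are now the joints. The forks become the segments $\xi=\zeta=\tau w$ and $\xi'=\zeta'=\tau w$.

Triangles from different copies of one pencil meet only at the apex, because the constants in (5) exceed $2v$ in modulus. The $\xi$-triangle of copy $j$ also misses the $\zeta'$-triangle of copy $k\ne j$. Indeed, at a common point the numbers $n/w-j\eta/2v$ and $n/w-k\eta/2v$ would have opposite signs. By (5), the two parameters would differ by at least $\min(|A|,|B'|)\eta/2v>\eta$. The same argument applies to $\xi',\zeta$. Hence colors 1 and 3 meet only in the joints and in small disjoint quadrilaterals at the forks. These sets will be the cores.

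Thicken each axis of color 2 to a thin triangle that contains the associated cores in its interior. For small $\eta$, Lemma 6(iii) shows that the triangles of each color form a separated family. The output triangle of module 3 may be arbitrarily long, with the same $\eta$.

*Existence.* By Lemma 2(b), there is a convex function $f_2$ on the plane that equals the pencil function, up to an affine term, on each triangle of color 2. Let $A_2$ be a large square. Let $A_1,A_3$ be the unions of the triangles of colors 1 and 3. Near them, let $f_1,f_3$ be the pencil functions, continued beyond the joints as in Lemma 4. The copies of one pencil have functions differing by affine terms, and we use the same function for all of them.

The map with coordinates $(l_1,l_2,l_3)=(f_1,f_2,f_3)$ is a $C$-function near each core. At a joint this is Lemma 4, since Lemma 5 gives $\alpha_k+\beta_k>1$. Near a fork it follows from Lemma 5, since a positive semidefinite quadratic form divided by $w$ is convex. For the color $*$ that form is $\lambda\mu(\xi-\zeta)^2$, or its primed version.

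Apply Lemma 3 on the interior of $A_2$. Pair the triangles of color 1 with the edge $l_2=l_3=0$ of $P$, and those of color 3 with the edge $l_1=l_2=0$. Condition (4) holds because $A_1\cap A_3$ is the union of the cores. We obtain $F$ such that $l_iF$ is the pencil function plus an affine term on each triangle of color $i$, and $l_*F$ is affine on each fork and joint.

*The lower bound.* Take as nodes all apexes, and the endpoints and midpoints of all forks and joints. Let $G$ be a $C$-function agreeing with $F$ at the nodes. On a triangle of color $i$ put $E_i=l_i(G-F)/w$. Along a ruling the numerator is convex and vanishes at the apex, so $E_i$ is nondecreasing.

On a fork or joint, the convex function $l_*G$ agrees with the affine function $l_*F$ at the ends and at the midpoint, hence everywhere. There we have
$$E_2=\lambda E_1+\mu E_3.$$
Add this identity at the two forks of a dart, and move along the four rulings to the joints. For each parameter we obtain
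$$\sum_{\text{two forks}}E_2\ \le\sum_{\text{two joints}}E_2.\tag{6}$$

Call $t\in[0,1)$ *good* for a module if the values of $E_2$ on its two output rulings with parameter $t\eta$ have nonnegative sum beyond all the joints. The nodes make $0$ good for every module. Suppose $t$ is good for a module. By Lemma 6(ii) and two applications of (6), every $t'\in[0,1)$ with
$$t'\equiv\alpha t\pmod{1/2}$$
is good for each module that it feeds. Since $2\alpha$ is odd, the numbers $\alpha t$ with $t\in2^{-k}Z\cap[0,1)$ represent all classes of $2^{-k-1}Z$ modulo $1/2$. By induction, every dyadic number in $[0,1)$ is good for every module.

The two outputs of module 3 coincide. By continuity, $l_2G\ge l_2F$ on all its output rulings $0\le\tau\le\eta$, beyond the joints.

Finally, an affine change of variables, a rescaling of $F$ and the addition of an affine map turn this output function into $s^2/w$, with its interval of rulings covering $\Delta$. A homothety about $q$, with a further rescaling, moves everything except the output triangle into $U$. That triangle and $A_2$ could be taken as large as needed. Q.E.D.

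## V. TESTING A POLYNOMIAL

Let $\mathcal P$ be the space of real polynomials of degree at most $D$ in $k$ variables, and let $N_0=\{0,1,2,\dots\}$. For a multi-index $\nu$, let $\Delta^\nu$ be the iterated forward difference, and put $p_\nu=\Delta^\nu p(0)$.

**THEOREM 5:** There are a finite set $X\subset R^2$ and an affine map $b:\mathcal P\to(R^3)^X$, both rational if $C$ is, such that:

(a) if $p\ge0$ on $N_0^k$ and all $|p_\nu|\le1$, then $b(p)\in I(C,X)$;

(b) if $b(p)\in\overline{I(C,X)}$, then $p\ge0$ on $N_0^k$.

We evaluate $p$ by linear recursion, a device familiar from the theory of weighted automata. With $e_j$ the unit vectors, the recursion is
$$\Delta^\nu p(y+e_j)=\Delta^\nu p(y)+\Delta^{\nu+e_j}p(y).\tag{7}$$
We first describe the two kinds of parts that carry it out.

*Beams.* A beam has either a horizontal axis and color 1, or a vertical axis and color 2. Its cross-sections are parallel to $(1,1)$, and we parametrize them by the displacement $t(1,1)$ from the axis. A beam carries a convex function. Its trace on a cross-section is written $At^2+u(t)$, where $A>0$ and the *signal* $u$ is small in $C^2$.

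A *radial* beam is a triangle. Its function is homogeneous of degree one about the apex. If the trace at the base is $\varphi$, the trace at $1/\rho$ of the way from the apex is $\rho^{-1}\varphi(\rho t)$.

A *parallel* beam is a parallelogram, with end traces $\varphi_i=At^2+u_i$ for $i=0,1$. Its trace at the fraction $\theta$ of its length is
$$\varphi(t)=\min\{(1-\theta)\varphi_0(t_0)+\theta\varphi_1(t_1):(1-\theta)t_0+\theta t_1=t\}.\tag{8}$$
This is the Legendre transform of $(1-\theta)\varphi_0^*+\theta\varphi_1^*$. It is therefore jointly convex and $C^2$ in $(t,\theta)$, up to and slightly beyond the ends. At the minimizers, $1/\varphi''=(1-\theta)/\varphi_0''+\theta/\varphi_1''$. So if $\|u_i''\|\le A$ in the supremum norm, the resulting signal satisfies
$$\|u''\|\le3\big((1-\theta)\|u_0''\|+\theta\|u_1''\|\big).\tag{9}$$

Call $t$ *stationary* if $u_0'(t)=u_1'(t)=0$. At such a point $t_0=t_1=t$, so $u=(1-\theta)u_0+\theta u_1$ and $u'=0$ there. The minimizers increase with $t$. Hence, between two stationary points, $u$ depends only on the $u_i$ on that interval, and it is at least the weighted mean of their minima there.

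*Joints.* At each joint one beam *passes* and a beam of the other color *ends*. On the side opposite the ending beam we attach a *supply*, a triangle based on the joint and carrying a pencil function. The supply has color 3 if the passing beam has color 2, and color 0 otherwise. The passing, ending and supply traces are
$$At^2+u,\qquad cAt^2+\gamma u,\qquad A't^2.\tag{10}$$

For passing color 2, take $\gamma=1/\alpha_0$ and $A'=(1-\alpha_0c)A/\beta_0$. Evaluating (3) on the edge $l_0=l_1=0$ shows that $\beta_0$ is strictly the least of the $\beta$'s. So Lemma 4 applies with $*=0$ when $c>0$ and $u$ are small. For passing color 1 the construction is symmetric, with $*=3$. Call the two values of $\gamma$ by the names $\gamma_1,\gamma_2$, and put $\Gamma=(\gamma_1\gamma_2)^2$.

**PROOF OF THEOREM 5:** Fix $c$ so small that the preceding applies and $B=c^{-4}>1000k$. Fix $\theta\in(0,1/2)$ with $9\Gamma B\theta\le1/2$, and put $\kappa=\Gamma\theta/2B$.

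*The layout.* The *labels* are the multi-indices with $|\nu|\le D$ and one more label $\infty$. We read any larger multi-index as $\infty$. For each label take two horizontal radial beams, called *trunks*. One runs from $x=-3$ to near $x=1$, and the other from $x=3$ to near $x=-1$. This picture will be magnified while the cross-sections keep their stated sizes.

The base of a trunk is $|t|\le B$ and will carry the trace $t^2+U_\nu(t)$. It contains $k$ joints, of half-length 1, centered at $t=100j$ for $j=1,\dots,k$. At the $j$-th joint of a trunk labelled $\nu$ attach the following.

1. A vertical parallel beam, whose middle cross-section is that joint.
2. Through each of its two ends, a short horizontal parallel beam. The joint is placed so that in (8) the far end has weight $\theta$ and the near end has weight $1-\theta$.
3. Through each of the resulting four ends, a vertical radial beam that ends on a full cross-section of a trunk pointing in the opposite direction. The two far ends lead to the labels $\nu$ and $\nu+e_j$, and the two near ends lead to $\infty$. If $\nu=\infty$, all four lead to $\infty$. Each apex is placed so that the ratios $\rho$ of this beam and of the receiving trunk have product $B$.

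Add one more vertical radial beam, the *probe*, ending on a full cross-section of a trunk labelled $0$.

Choose heights and lengths generically, and magnify. Then parallel axes are far apart compared with $B$. So are successive joints and apexes along a beam, and each apex is far from all other beams. The only exception is that the $k$ beams of type 1 at one trunk are 100 apart.

At each joint, place the apex of the supply straight ahead of the ending beam, at ten times the half-length of the joint. Apply Theorem 4 to each supply, and to the probe with zero signal, using a small square about each apex and a large $\Omega$. Let $H$ denote the convex hull of a supply and its square.

*The signals.* Follow the traces back from the bases of the receiving trunks to the joint at $100j$. We cross four joints, so by (10) the coefficient of $t^2$ returns to $c^4B=1$. This defines an operation on signals. By (9), when $U_\infty=0$ it multiplies $\max_\nu\|U_\nu''\|$ by at most $9\Gamma B\theta\le1/2$. At stationary points it is linear and reads
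$$U_\nu(100j+t)=\kappa\big(U_\nu+U_{\nu+e_j}\big)(Bt)+\frac{\Gamma(1-\theta)}BU_\infty(Bt).\tag{11}$$

Fix a smooth function $\chi\ge0$, supported in $[-2,2]$, with $\chi(0)=0$ and $\chi=1$ near $\pm1$. Suppose that all $|p_\nu|\le1$. Start with the signals
$$\varepsilon(p_\nu+\chi(t))\quad(|t|\le1),\qquad\varepsilon(p_\nu+1)\chi(t)\quad(|t|\ge1),$$
and with $0$ for the label $\infty$. Here $\varepsilon>0$ is small and independent of $p$. Apply the operation repeatedly, and let $U_\nu$ be the sum of the initial signal and all its iterates.

The series converges in $C^2$. Its terms are supported on the pairwise disjoint images of $[-2,2]$ under compositions of the maps $t\mapsto100j+t/B$, and these images lie in $[-B/2,B/2]$. The images of $0,\pm1,\pm2$ are stationary. By the locality of (8), the $U_\nu$ therefore give consistent traces throughout the layout.

Let $t_*$ be the image of $0$ under a composition of length $h$ that uses the $j$-th map $y_j$ times. By (7) and (11),
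$$U_\nu(t_*)=\varepsilon\kappa^h\Delta^\nu p(y).\tag{12}$$
On the corresponding image of $[-1,1]$, each signal is at least its value at $t_*$. On the images of $1\le|t|\le2$ it is nonnegative. Both properties hold initially and are preserved by (8). Thus $p\ge0$ on $N_0^k$ implies $U_0\ge0$ everywhere.

Assume this. The probe must then have a base trace $At^2+u$ with $u\ge0$. Let $w$ be the affine function that is $0$ at its apex and $1$ on its base, and let $t$ label its rulings. Give the probe the function
$$w\big(At^2+u(t)\phi(1/w)\big),\qquad\phi(z)=(2-z)_+^3.$$
This is the perspective of $At^2+u(t)\phi(z)$. The latter is convex for small $\varepsilon$, because $u'^2\le2\|u''\|u$ and $\phi'^2$ is bounded by a multiple of $\phi''$ on the relevant range. For $w\le1/2$ the probe's function is the pencil function used in Theorem 4.

*Existence.* The cores are the joints and the small squares. For a beam, let $K$ be the convex hull of the beam and the sets $H$ at the joints through which it passes. For the probe, let $K$ be the hull of the probe and its square. Let $A_1,A_2$ be the unions of the horizontal and the vertical sets $K$. Let $A_0,A_3$ be the unions of the sets $H$ of colors 0 and 3.

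Near a set $H$, use the component of its color furnished by Theorem 4. Near the probe's set $K$, use that component together with the modification just made. Any other beam and the squares in its set $K$ form a separated family. Lemma 2(b) then gives a convex function that agrees with the beam function near the beam, and with the appropriate component from Theorem 4, up to an affine term, near each square. We absorb that term into the $C$-function of the square, keeping its supply component fixed.

Beyond the joints, continue all these functions as in Lemma 4. At the base of a trunk, join the $k$ continuations by a partition of unity in $t$, using one large constant for the term $|n|+n^2$. The proof of Lemma 4 shows that the result is locally convex.

A set $H$ meets no other $H$, and it meets the sets $K$ of the ending color only in its joint. So no point outside the cores lies in three of the $A_i$. In Lemma 3 use these three pairs:

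- the edge $l_2=l_3=0$, with the horizontal sets $K$ and the squares outside them;
- the edge $l_0=l_1=0$, with the vertical sets $K$ and the squares outside them;
- the edge $l_1=l_2=0$, with all the sets $H$ and the square of the probe.

Each family is separated: cut first between the parallel axes, and then within each resulting strip. The first two pairs give (4) for colors 1 and 2. The third gives it for all other colors outside the sets $H$. On a set $H$ of color 3, outside the cores, the first pair serves every color except 2 and 3. On a set $H$ of color 0 the second pair serves symmetrically.

We obtain a $C$-function $F_p$ on $R^2$. All neighborhoods and bounds are uniform in $p$, so the added functions $\Phi$ can be taken independent of $p$. They add an affine map on each core. On each $K$ or $H$, they add an affine function to the component of its color.

Let $X$ consist of:

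- the nodes furnished by Theorem 4, and all apexes;
- on each joint, its endpoints and one interior point outside its middle half;
- the center of the base of each trunk;
- the vertices of a square containing the whole construction in its interior.

The signals on a joint vanish outside its middle half. Hence $F_p|_X$ depends on $p$ only at the centers of the bases, where it is a constant plus $\varepsilon p_\nu$ times a fixed vector. This formula defines an affine map $b$ on all of $\mathcal P$, and (a) is proved.

*Necessity.* Let $b(p)$ be a limit of interpolable data. For each color, the components of the interpolants are uniformly bounded above on the outer square and bounded at an interior node. A subsequence therefore converges in the interior to a $C$-function $G$ that takes the prescribed values at the interior nodes.

On each beam, subtract from the relevant component of $G$ the affine term added above. Define signals $\tilde u$ from its traces, as before. On a joint, the three nodes force the linear relation of Lemma 4. By Theorem 4, the supply trace is at least $A't^2$. Consequently
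$$\tilde u_{\rm ending}\le\gamma\,\tilde u_{\rm passing}.\tag{13}$$
Convexity and the node at the apex give $\tilde u(t)\le\rho^{-1}\tilde u_{\rm base}(\rho t)$ on a radial beam. On a parallel beam, convexity gives $\tilde u\le(1-\theta)\tilde u_0+\theta\tilde u_1$, with the appropriate weight.

Thus the base signals $\tilde U_\nu$ satisfy (11) with $\le$ in place of equality, for all $|t|\le1$, the right side referring to the opposite trunks. The nodes give $\tilde U_\nu(0)=\varepsilon p_\nu$ and $\tilde U_\infty(0)=0$. By induction on $h$, for trunks of both directions,
$$\tilde U_\infty(t_*)\le0,\qquad\tilde U_\nu(t_*)\le\varepsilon\kappa^h\Delta^\nu p(y).$$
On the other hand, Theorem 4 makes the signal of the probe nonnegative. By (13) and convexity, $\tilde U_0\ge0$ on the base of the probed trunk. Hence $p(y)\ge0$ for every $y\in N_0^k$. Q.E.D.

## VI. UNIVERSALITY AND UNDECIDABILITY

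**PROOF OF THEOREM 2:** (a) For $n=1$, data are interpolable exactly when the differences of successive slopes lie in $P$, and then the piecewise affine interpolant serves. If $C$ is simplicial, then in suitable coordinates each component is independently required to be convex or affine. Theorem 1 and linear algebra give a polyhedral set.

For (b) and (c), Lemma 1 allows us to use Theorem 5.

(b) We may assume $Z\subset[-1,1]^d$. In the spirit of [7], we encode $Z$ by one real parameter. Let $h_1,h_2,\dots$ be a computable list of the affine functions on $R^d$ with integer coefficients. Let $\|h_j\|$ be the sum of the moduli of the coefficients of $h_j$. Put $s=\sum2\cdot3^{-j}$, summed over those $j$ for which $h_j\ge0$ on $Z$.

For each $j$, and each terminating ternary fraction $t$ with digits 0 and 2 whose $j$-th digit is 2, consider the inequality
$$h_j(z)+9^j\|h_j\|(s-t)^2\ge0.\tag{14}$$
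If the $j$-th digit of $s$ is 0, then $|s-t|\ge3^{-j}$ and (14) holds on the whole cube. If it is 2, then $t$ can approach $s$, and these inequalities together say that $h_j(z)\ge0$. So the system (14) defines $Z$.

After clearing denominators, the system reads $a\cdot v\ge0$, where $v=(1,z,s,s^2)$ and $a$ ranges over a recursively enumerable set of integer vectors. This set depends only on $d$. Take $q$ for it from Theorem 3, and put
$$p_z=a\cdot v+|a|^2q(a,y)^2.$$
Write $a$ as a difference of two vectors of nonnegative integer variables. If $z\in Z$, then $|a\cdot v|\le|a|^2$ for every integer vector $a$, so $p_z\ge0$ at all nonnegative integer points. Conversely, that property implies (14).

The degree of $p_z$ and its number of variables are bounded in terms of $d$ alone. Divide by a constant so that all its differences at $0$ have modulus at most 1 when $z$ is in the cube. By Theorem 5, the affine map $z\mapsto b(p_z)$ has the required preimages. It is injective because $Z$ is nonempty and bounded.

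(c) Take $q$ from Theorem 3 for a recursively enumerable, nonrecursive set $S$ of integers. For an integer $a$ put $p_a(y)=(q(a,y)^2-1)/M_a$, where $M_a$ is a computable positive integer making all differences at $0$ at most 1 in modulus. One set $X$ serves for all $a$. The rational data $b(p_a)$ are interpolable exactly when $a\notin S$. Q.E.D.

**COROLLARY:** Consider triples $f,g,h$ of differentiable functions on $R^2$ such that $f$, $g$, $h-f$ and $h-g$ are convex. There is a finite set $X$ on which the possible values and gradients of such triples do not form a semialgebraic set.

**PROOF:** These triples are the differentiable $C$-functions for a cone over a square. Suppose the set were semialgebraic. Then the closure of its projection to the values would be semialgebraic too. By mollification, that closure is $\overline{I(C,X)}$. Take $X$ from Theorem 2(b) with $d=2$. Every compact convex subset of the plane would then be semialgebraic, which is false. Q.E.D.

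**NOTE:** Excluding lines from $C$ loses nothing, since the components of $F$ along such lines are unrestricted and may be factored out. The sets $X$ constructed here are large, and we have not tried to reduce them. The proof uses three consecutive facets throughout, so it does not settle planar interpolation for round cones, such as the cone of positive semidefinite $2\times2$ matrices.

## BIBLIOGRAPHY

1. Aubrun, G., L. Lami and C. Palazuelos, "Universal Entangleability of Non-Classical Theories," arXiv:1910.04745, 2019.

2. Bonnice, W. E., and R. J. Silverman, "The Hahn–Banach Theorem for Finite Dimensional Spaces," Trans. Amer. Math. Soc., Vol. 121, 1966, pp. 210–222.

3. Cibulka, J., J. Matoušek and P. Paták, "Three-Monotone Interpolation," arXiv:1404.4731, 2014.

4. Dragomir, R.-A., A. B. Taylor, A. d'Aspremont and J. Bolte, "Optimal Complexity and Certification of Bregman First-Order Methods," arXiv:1911.08510, 2019.

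5. Eisenberg, E., "On Cone Functions," Research Report 21, Operations Research Center, University of California, Berkeley, 1962.

6. Fan, Ky, I. Glicksberg and A. J. Hoffman, "Systems of Inequalities Involving Convex Functions," Proc. Amer. Math. Soc., Vol. 8, 1957, pp. 617–622.

7. Grząślewicz, R., "A Universal Convex Set in Euclidean Space," Colloq. Math., Vol. 45, 1981, pp. 41–44.

8. Matiyasevich, Yu. V., *Hilbert's Tenth Problem*, MIT Press, 1993.

9. Rubbens, A., and J. M. Hendrickx, "A Constraint-Based Approach to Function Interpolation, with Application to Performance Estimation for Weakly Convex Optimization," arXiv:2405.08405, 2024.

10. Taylor, A. B., J. M. Hendrickx and F. Glineur, "Smooth Strongly Convex Interpolation and Exact Worst-Case Performance of First-Order Methods," Math. Programming, Vol. 161, 2017, pp. 307–345.
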